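# Primal worst and dual best in robust vector optimization without nadir points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caprari, Cerboni Baiardi and Molho proved a "primal worst equals dual best" theorem for uncertain cone-convex vector problems in which every image set of the objective and of the constraint has a nadir point. They left open its extension to general cone-convex maps. We treat this question under the Slater condition, for image sets that are compact up to order equivalence, a class that contains all sets with a nadir point. The nadir assumption on the objective can be replaced, with no change in the dual, by the convexity of the region below the optimal image set. With no nadir points and no convexity of the image sets, strong duality holds if the dual variable is a bounded family of at most $r+1$ linear multipliers, where $r\le\infty$ is the number of extreme rays of the dual of the constraint cone. When the objective space is a separable Banach space, both results are sharp, in the worst case over all problems, for each prescribed compact optimal set.

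**Keywords:** robust optimization; vector optimization; set optimization; Lagrangian duality; nadir point.

## 1 Introduction

We study vector optimization problems with uncertain parameters in both the objective and the constraint. For scalar convex programs, Beck and Ben-Tal [1] related the robust counterpart of the primal to the optimistic counterpart of the dual. In the vector case a decision $x$ produces a set $F(x)$ of objective values and a set $G(x)$ of constraint values, in spaces ordered by cones $K$ and $C$. The robust counterpart is then a set optimization problem for the upper set relation (see [7]).

Caprari, Cerboni Baiardi and Molho [5] carried the principle of [1] over to this setting. For cone-convex maps under the Slater condition, they proved that every optimal set $F(x_0)$ is equivalent to an optimal set of the optimistic dual. They also proved that every dual solution yields a set that is equivalent to $F(x_0)$ or not comparable with it [5, Theorem 5.4 and Corollary 5.5]. Their theorem requires each $F(x)$ and each $G(x)$ to have a greatest element, called a nadir point. This makes the primal an ordinary vector problem, and it excludes models in which different criteria have different worst scenarios. The extension to general cone-convex maps is posed in [5, Section 7].

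We replace the nadir assumption by the requirement that the image sets be order equivalent to compact sets. In this generality the theorem of [5] is false. We therefore allow the dual variable to be a family of at most $N$ linear multipliers, so that $N=1$ is the dual of [5]. If $r$ is the number of extreme rays of the dual cone of $C$, both conclusions of [5] hold for the following values of $N$.

| | every $G(x)$ has a nadir point | no nadir assumption |
|---|:---:|:---:|
| $F(x_0)-K$ convex | $1$ | $r$ |
| $F(x_0)-K$ not convex | $r+1$ | $r+1$ |

For $m$ scalar inequalities $r=m$. The upper left entry keeps the dual of [5] and strictly extends its theorem. In particular, it covers objectives that are convex in the decision and concave and continuous in a parameter ranging over a compact convex set.

We also show that, if the objective space is a separable Banach space, no entry can be lowered, even when the compact set $F(x_0)$ is prescribed in advance. Thus, for constraints with nadir points, convexity of $F(x_0)-K$ is exactly the condition on the optimal set that guarantees its attainment by the dual of [5]. Any failure of this convexity raises the worst-case number of multipliers from $1$ to $r+1$, even for affine data and a constraint with no uncertainty.

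Section 2 collects the tools. Section 3 proves the duality results for set optimization, and Section 4 proves their sharpness. Section 5 returns to uncertain vector problems, Section 6 treats a portfolio model, and Section 7 contains final comments.

## 2 Preliminary notions

Let $Y$ and $Z$ be nonzero real normed spaces, ordered by closed, convex, pointed and solid cones $K$ and $C$, with dual cones $K^+$ and $C^+$. We write $y\le_K y'$ if $y'-y\in K$, and we fix $e\in\operatorname{int}K$. The notions introduced for $(Y,K)$ are also used for $(Z,C)$.

**Definition 2.1** (see [15], [5]). For nonempty $A,B\subseteq Y$, put
$$A\preccurlyeq_K B\iff A\subseteq B-K,\qquad A\prec_K B\iff A\subseteq B-\operatorname{int}K .$$
The sets are *equivalent*, written $A\sim_K B$, if $A-K=B-K$. They are *not comparable* if none of $A\prec_K B$, $B\prec_K A$, $A\sim_K B$ holds. A member $A$ of a collection of sets is *$\prec_K$-minimal* if every member $B$ with $B\prec_K A$ satisfies $A\prec_K B$.

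A chain of relations $\preccurlyeq_K$ and $\prec_K$ with at least one strict link gives a strict relation.

**Definition 2.2.** A *nadir point* of $A$ is an element $\mu(A)\in A$ with $A\preccurlyeq_K\{\mu(A)\}$. We call $A$ *regular* if it is equivalent to a nonempty compact set.

A set with a nadir point is equivalent to a singleton, so it is regular. If $A$ is regular, then $A-K$ is closed.

We use the scalarizing functional of Gerth and Weidner [12],
$$h_A(y)=\inf\{t\in\mathbb R:\ y\in A+te-K\},$$
and recall its standard properties.

**Lemma 2.3.** Let $A$ be equivalent to a nonempty bounded set and let $B$ be regular.

i) $h_A$ is real valued, Lipschitz and nondecreasing for $\le_K$, and $h_A(y+te)=h_A(y)+t$. It is convex if $A-K$ is convex.

ii) $\{h_A<0\}=A-\operatorname{int}K$ and $\{h_A\le0\}=\operatorname{cl}(A-K)$.

iii) Every continuous nondecreasing real function attains its maximum on $B$. Moreover,
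$$B\prec_K A\iff\max h_A(B)<0\iff B+\varepsilon e\preccurlyeq_K A\ \text{ for some }\varepsilon>0.$$

iv) $B\nprec_K B$.

*Proof.* Since only $A-K$ matters, we may assume that $A$ is bounded. Choose $\ell>0$ with $y\le_K\ell\|y\|e$ for all $y$, and $\varphi_0\in K^+$ with $\varphi_0(e)=1$. For $a\in A$,
$$\varphi_0(y)-\sup\varphi_0(A)\le h_A(y)\le\ell\|y-a\|.$$
Monotonicity, the translation rule and the convexity statement follow from the definition. The first two give $h_A(y)\le h_A(y')+\ell\|y-y'\|$. This proves i).

A point $y$ lies in $A-\operatorname{int}K$ if and only if $y+\varepsilon e\in A-K$ for some $\varepsilon>0$. Together with i), this gives ii).

Let $B_0\sim_K B$ be compact, and let $b_0$ maximize a continuous nondecreasing function on $B_0$. Any $b\in B$ with $b_0\le_K b$ maximizes it on $B$. The equivalences in iii) now follow from ii). Finally, $\varphi_0$ is positive on $\operatorname{int}K$, so a maximizer of $\varphi_0$ on $B$ is not in $B-\operatorname{int}K$. ∎

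For $c\in\operatorname{int}C$, the set $B_c=\{\psi\in C^+:\psi(c)=1\}$ is a weak\* compact convex base of $C^+$, bounded in norm. Let $E_c$ be the set of its extreme points. By the bipolar and Krein–Milman theorems,
$$z\le_C tc\iff\psi(z)\le t\ \text{ for all }\psi\in E_c.\tag{1}$$
We denote by $r\in\{1,2,\dots\}\cup\{\infty\}$ the number of elements of $E_c$. It is the number of extreme rays of $C^+$, so it does not depend on $c$.

The following classical results will be needed.

**Theorem 2.4.**

i) [16, Section 8.3, Theorem 1] Let $X$ be a convex set, $\pi:X\to\mathbb R$ convex and $g:X\to Z$ $C$-convex, with $g(\hat x)\in-\operatorname{int}C$ for some $\hat x$. If $x_0$ minimizes $\pi$ subject to $g(x)\le_C0$, then there is $\psi\in C^+$ such that $\psi(g(x_0))=0$ and $\pi(x)+\psi(g(x))\ge\pi(x_0)$ for all $x\in X$.

ii) [3, Chapter 6] A real Lipschitz function on a separable Banach space is Gâteaux differentiable at a dense set of points.

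iii) (Choquet's lemma, [8, Chapter 3]) Let $w$ be an extreme point of a compact convex set $Q$ in a Hausdorff locally convex space. The intersections of $Q$ with the open half-spaces containing $w$ form a neighborhood base of $w$ in $Q$.

## 3 Duality in set optimization without nadir points

Let $X$ be a nonempty convex subset of a real linear space, and let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$. Consider
$$\prec_K\text{-}\min F(x)\quad\text{subject to}\quad G(x)\preccurlyeq_C\{0\}.\tag{P}$$
The next assumption is in force throughout this section.

**Assumption 3.1.**

i) $F$ is $\preccurlyeq_K$-convex, that is,
$$F(\alpha x_1+(1-\alpha)x_2)\preccurlyeq_K\alpha F(x_1)+(1-\alpha)F(x_2)$$
for all $x_1,x_2\in X$ and $\alpha\in[0,1]$. Likewise, $G$ is $\preccurlyeq_C$-convex.

ii) All the sets $F(x)$ and $G(x)$ are regular.

iii) (Slater condition) There is $\hat x\in X$ with $G(\hat x)\prec_C\{0\}$.

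A feasible $x_0$ *solves* (P) if $F(x_0)$ is $\prec_K$-minimal among the images of the feasible points. By Lemma 2.3 iv), this means that no feasible $x$ satisfies $F(x)\prec_K F(x_0)$.

Let $\mathcal L^+(Z,Y)$ be the set of continuous linear operators $\Lambda$ with $\Lambda(C)\subseteq K$. For $N\in\{1,2,\dots\}\cup\{\infty\}$, let $\mathfrak M_N$ consist of the nonempty norm bounded subsets of $\mathcal L^+(Z,Y)$ with at most $N$ elements. If $N=\infty$, the cardinality is unrestricted. For $\mathcal M\in\mathfrak M_N$ put
$$L(x,\mathcal M)=F(x)+\{\Lambda z:\ \Lambda\in\mathcal M,\ z\in G(x)\},$$
and let $\Phi(\mathcal M)$ be the collection of $\prec_K$-minimal members of $\{L(x,\mathcal M):x\in X\}$. The dual problem is
$$\prec_K\text{-}\mathrm{MAX}\ \Phi(\mathcal M)\quad\text{subject to}\quad\mathcal M\in\mathfrak M_N.\tag{$D_N$}$$

**Definition 3.2.** A pair $(x,\mathcal M)\in X\times\mathfrak M_N$ is *feasible* for $(D_N)$ if $L(x,\mathcal M)\in\Phi(\mathcal M)$. A family $\mathcal M_1$ *solves* $(D_N)$ if there is a feasible pair $(x_1,\mathcal M_1)$ with $L(x_1,\mathcal M_1)\nprec_K L(x,\mathcal M)$ for all feasible pairs $(x,\mathcal M)$. We say that $(D_N)$ *attains* a set $A$ if $L(x,\mathcal M)\sim_K A$ for some feasible pair.

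Identifying $\{\Lambda\}$ with $\Lambda$, problem $(D_1)$ is the dual of [5], with $\Phi$ as in formula (36) there. For every feasible point $x$ of (P) and every $\mathcal M$,
$$L(x,\mathcal M)\preccurlyeq_K F(x).\tag{2}$$

**Lemma 3.3.** Let $(x_1,\mathcal M)$ be a feasible pair and let $A$ be regular. If $L(x,\mathcal M)\prec_K A$ for some $x\in X$, then $A\preccurlyeq_K L(x_1,\mathcal M)$ is false.

*Proof.* Otherwise $L(x,\mathcal M)\prec_K L(x_1,\mathcal M)$, and minimality gives
$$A\preccurlyeq_K L(x_1,\mathcal M)\prec_K L(x,\mathcal M)\prec_K A.$$
This contradicts Lemma 2.3 iv). ∎

Weak duality is obtained as in [5, Theorem 3.5].

**Theorem 3.4 (Weak Duality).** If $x$ is feasible for (P) and $(x_1,\mathcal M)$ is feasible for $(D_N)$, then $F(x)\nprec_K L(x_1,\mathcal M)$.

*Proof.* Otherwise (2) gives $L(x,\mathcal M)\prec_K L(x_1,\mathcal M)$. By minimality,
$$F(x)\prec_K L(x_1,\mathcal M)\prec_K L(x,\mathcal M)\preccurlyeq_K F(x),$$
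which contradicts Lemma 2.3 iv). ∎

**Theorem 3.5 (Strong Duality).** Under Assumption 3.1, let $x_0$ solve (P). Suppose that one of the following holds:

a) $N=r+1$;

b) $N=r$ and $F(x_0)-K$ is convex;

c) $N=1$, $F(x_0)-K$ is convex and every $G(x)$ has a nadir point.

Then:

(S1) There is a solution $\mathcal M_0$ of $(D_N)$ such that $(x_0,\mathcal M_0)$ is feasible and $F(x_0)\sim_K L(x_0,\mathcal M_0)$.

(S2) For every solution $\mathcal M_1$ of $(D_N)$ there is a feasible pair $(x_1,\mathcal M_1)$ such that $F(x_0)$ and $L(x_1,\mathcal M_1)$ are equivalent or not comparable.

*Proof.* **Step 1.** It suffices to find $\mathcal M_0\in\mathfrak M_N$ such that
$$L(x_0,\mathcal M_0)\sim_K F(x_0)\quad\text{and}\quad L(x,\mathcal M_0)\nprec_K F(x_0)\ \text{ for all }x\in X.\tag{3}$$
Indeed, (3) makes $(x_0,\mathcal M_0)$ feasible, and Theorem 3.4 then shows that $\mathcal M_0$ solves $(D_N)$. If $\mathcal M_1$ is a solution and $x_1$ is as in Definition 3.2, then $L(x_1,\mathcal M_1)\nprec_K L(x_0,\mathcal M_0)$, so $L(x_1,\mathcal M_1)\nprec_K F(x_0)$. Theorem 3.4 excludes the opposite strict relation, and (S2) follows.

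**Step 2.** We define the family for case a). By the Slater condition and Lemma 2.3 iii), there is $c\in\operatorname{int}C$ with $G(\hat x)\preccurlyeq_C\{-c\}$. Take bounded sets $A\sim_K F(x_0)$ and $\hat A\sim_K F(\hat x)$, and $\kappa\ge0$ such that
$$\hat a-a\le_K\kappa e\qquad\text{for all }a\in A,\ \hat a\in\hat A.\tag{4}$$
Fix $\rho>\kappa$ and set
$$\mathcal M_0=\{0\}\cup\{z\mapsto\rho\,\psi(z)e:\ \psi\in E_c\}\in\mathfrak M_{r+1}.\tag{5}$$
Since $0\in\mathcal M_0$, relation (2) gives $L(x,\mathcal M_0)\sim_K F(x)$ for every feasible $x$. This proves the first part of (3), and the second part for feasible $x$.

**Step 3.** Let $x$ be infeasible and put
$$\gamma=\sup\{\psi(z):\ \psi\in E_c,\ z\in G(x)\}.$$
Regularity of $G(x)$ and (1) give $0<\gamma<\infty$ and $G(x)\preccurlyeq_C\{\gamma c\}$. Since $\rho>\kappa$, we can choose $\psi\in E_c$ and $z\in G(x)$ so that $\beta=\rho\psi(z)$ satisfies
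$$\beta>\kappa\gamma,\qquad F(x)+\beta e\subseteq L(x,\mathcal M_0).\tag{6}$$
Let $t=\gamma/(1+\gamma)$ and $x_t=(1-t)x+t\hat x$. Then $(1-t)\gamma=t$, so convexity of $G$ gives
$$G(x_t)\preccurlyeq_C\{(1-t)\gamma c-tc\}=\{0\}.$$
Thus $x_t$ is feasible.

Suppose that $L(x,\mathcal M_0)\prec_K F(x_0)$. By (6), $F(x)\subseteq A-\beta e-K$. Using convexity of $F$, the identity $(1-t)a+t\hat a=a+t(\hat a-a)$ and (4), we obtain
$$F(x_t)\subseteq(1-t)A+t\hat A-(1-t)\beta e-K\subseteq A-(1-t)(\beta-\kappa\gamma)e-K.$$
Hence $F(x_t)\prec_K F(x_0)$, although $x_0$ solves (P). This proves case a), and also case b) when $r=\infty$.

**Step 4.** In the remaining cases $\operatorname{conv}F(x_0)\sim_K F(x_0)$, so
$$F(x)\nprec_K\operatorname{conv}F(x_0)\quad\text{for every feasible }x.\tag{7}$$
Let $h=h_{\operatorname{conv}F(x_0)}$ and $\pi(x)=\max h(F(x))$. The function $h$ is convex and nondecreasing, and $F$ is $\preccurlyeq_K$-convex, so $\pi$ is convex. By (7) and Lemma 2.3, $\pi\ge0$ on the feasible set and $\pi(x_0)=0$.

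To obtain (3), it is enough to check two facts: $F(x_0)\subseteq L(x_0,\mathcal M_0)$, and each $L(x,\mathcal M_0)$ contains a point where $h\ge0$. This follows from (2) and Lemma 2.3 ii).

**Step 5.** In case c), the map $g(x)=\mu(G(x))$ is $C$-convex, $g(\hat x)\in-\operatorname{int}C$, and $x$ is feasible if and only if $g(x)\le_C0$. Let $\psi$ be given by Theorem 2.4 i), and put $\Lambda_0z=\psi(z)e$. Then
$$F(x)+\psi(g(x))e\subseteq L(x,\Lambda_0).$$
The set on the left is $F(x_0)$ when $x=x_0$. For any $x$, the maximum of $h$ on it is $\pi(x)+\psi(g(x))\ge0$. So $\mathcal M_0=\{\Lambda_0\}$ satisfies (3).

**Step 6.** In case b) with $r<\infty$, write $E_c=\{\psi_1,\dots,\psi_r\}$ and $g_i(x)=\max\psi_i(G(x))$. These functions are convex and negative at $\hat x$. By (1), the inequalities $g_i\le0$ describe the feasible set. Theorem 2.4 i), applied with the cone $\mathbb R^r_+$, gives $\lambda_i\ge0$ such that
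$$\lambda_ig_i(x_0)=0\ \text{ for all }i,\qquad \pi+\sum_i\lambda_ig_i\ge0\ \text{ on }X.$$
Let $\mathcal M_0$ consist of the operators $z\mapsto r\lambda_i\psi_i(z)e$. Then $L(x,\mathcal M_0)$ contains $F(x)+r\lambda_ig_i(x)e$ for every $i$. Since $\max_i r\lambda_ig_i(x)\ge\sum_i\lambda_ig_i(x)$, both facts required in Step 4 hold. ∎

For a bounded objective, one dual solution recovers the whole primal solution set.

**Corollary 3.6.** Under Assumption 3.1, suppose that $\bigcup_{x\in X}F(x)$ is bounded. For all sufficiently large $\rho$, the family (5) has the following property: $(x,\mathcal M_0)$ is feasible for $(D_{r+1})$ if and only if $x$ solves (P), and in that case $L(x,\mathcal M_0)\sim_K F(x)$.

*Proof.* Choose $\kappa\ge0$ with $y'-y\le_K\kappa e$ for all $y,y'\in\bigcup_xF(x)$, and let $\rho>\kappa$. Steps 1–3 apply to every solution of (P) with this same family.

Conversely, let $(x,\mathcal M_0)$ be a feasible pair. If $x$ were infeasible for (P), the feasible point $x_t$ of Step 3 would satisfy
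$$F(x_t)\preccurlyeq_K F(x)+t\kappa e\prec_K F(x)+\beta e\subseteq L(x,\mathcal M_0),$$
because $t\kappa\le\gamma\kappa<\beta$. This contradicts Theorem 3.4. So $x$ is feasible and $L(x,\mathcal M_0)\sim_K F(x)$. Theorem 3.4 now shows that $x$ solves (P). ∎

**Remark 3.7.** If $F(x_0)$ has a nadir point, then $F(x_0)-K$ is a translate of $-K$ and is convex. Hence case c) contains Theorem 3.12 and Corollary 3.13 of [5].

In cases b) and c), convexity of $F(x_0)-K$ was used only through (7). That condition is the weak version of the convex hull efficiency of Bokrantz and Fredriksson [4]. The convex scalarization in Step 4 is, for the Pareto cone, the one in [4, Theorem 5.5].

**Remark 3.8.** The family (5) acts as an exact penalty in the sense of Zangwill [18]. Restoring feasibility along the segment to a Slater point is also a classical device (see Robinson [17]). Step 3 applies it directly to the sets, so it does not need a convex scalarization.

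Lagrangian duality for other set relations is studied in [15] and [14], and for the complete lattice solution concept in [13]. García-Castaño and Melguizo-Padial [10, 11] use set-valued multipliers, namely convex processes. They compare single points of the image sets and require only one point of $G(x)$ to satisfy the constraint. Problem (P) compares whole sets and constrains every point of $G(x)$. Duality for vector problems with uncertain constraints and a deterministic objective is developed in [6].

## 4 The exact number of multipliers

In this section $Y$ is a separable Banach space, $A\subseteq Y$ is nonempty and compact, $h=h_A$, and $c\in\operatorname{int}C$ is fixed.

We call (P) *affine* if it satisfies the Slater condition and
$$F(x)=\{f(x,v):v\in V\},\qquad G(x)=\{g(x,u):u\in U\},$$
where $V,U$ are nonempty compact spaces and $f,g$ are affine in $x$ and continuous in the parameters. Affine problems satisfy Assumption 3.1.

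If $h$ has Gâteaux derivative $\varphi$ at a point $a$, then $\varphi\in K^+$ and $\varphi(e)=1$, by Lemma 2.3 i). For the same reason, $h$ has derivative $\varphi$ at all the points $a+te$.

**Lemma 4.1.** If $h(y)\ge0$, $t\in[0,1]$ and $\lambda\ge0$, then $(1-t)A+ty+\lambda e\nprec_K A$.

*Proof.* For $t=0$ this follows from Lemma 2.3 iv). Let $t>0$ and suppose that the strict relation holds. By Lemma 2.3 iii), for some $\varepsilon>0$ the map
$$w\mapsto(1-t)w+ty+\varepsilon e$$
sends the closed set $A-K$ into itself. Its iterates converge to $y+(\varepsilon/t)e$, which therefore lies in $A-K$. Hence $h(y)\le-\varepsilon/t$, a contradiction. ∎

**Lemma 4.2.** Suppose that $A-K$ is not convex.

i) For each $\eta\in(0,\tfrac12)$ there are $q_0,q_1\in Y$ with $h(q_0)<0$, $h(q_1)<0$ and
$$h((1-\theta)q_0+\theta q_1)\ge0\quad\text{for all }\theta\in[\eta,1-\eta].$$

ii) There are $a,p\in Y$ such that $h(a)=0$, $h$ has a Gâteaux derivative $\varphi$ at $a$, and $h(p)<0<\varphi(p-a)$.

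*Proof.* i) Since $\{h\le0\}=A-K$ is not convex, there is a segment $y(\theta)$, $0\le\theta\le1$, with $h\le0$ at its ends and $h(y(\theta_*))>0$ for some $\theta_*$. Subtracting a small positive multiple of $e$, we may assume that $h<0$ at both ends.

Let $[\alpha,\beta]$ be the connected component of $\theta_*$ in $\{\theta:h(y(\theta))\ge0\}$. Then $0<\alpha<\beta<1$. There are $\alpha'<\alpha$ and $\beta'>\beta$, arbitrarily close to $\alpha$ and $\beta$, at which $h(y(\cdot))<0$. Choose them so that $\alpha-\alpha'$ and $\beta'-\beta$ are at most $\eta(\beta-\alpha)$. Then $q_0=y(\alpha')$ and $q_1=y(\beta')$ have the required property.

ii) Let $S$ be the set of points of Gâteaux differentiability of $h$. It is dense by Theorem 2.4 ii). Suppose that $h(y)\ge h(a)+h'(a)(y-a)$ for all $a\in S$ and $y\in Y$. The derivatives are uniformly bounded, so letting $a\to y$ in $S$ shows that $h$ is the supremum of these affine functions. Then $h$ and $A-K$ are convex, contrary to the hypothesis.

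Hence $h(y)<h(a)+\varphi(y-a)$ for some $a\in S$ and $y\in Y$, where $\varphi=h'(a)$. Translating both points by $-h(a)e$, we may assume that $h(a)=0$. Take $p=y-\sigma e$ with $h(y)<\sigma<\varphi(y-a)$. ∎

The next lemma is the main construction. It uses the nonconvexity of $A-K$ to place several independent requirements on the multipliers in one affine problem.

**Lemma 4.3.** Suppose that $A-K$ is not convex. Let $h(p)<0$, and let $(a_j,\psi_j)\in Y\times C^+$, $j\in J$, be a finite family with $|J|\ge2$. Assume that, for some $\tau\in(0,1)$,
$$h((1-\theta)p+\theta a_j)\ge0\quad\text{for all }j\in J,\ \theta\in[1-\tau,1].\tag{8}$$
Then there are points $q_0,q_1\in\{h<0\}$ and an affine problem with single-valued $G$ such that:

i) some solution $x_0$ has $F(x_0)=A$;

ii) for all $j\in J$ and $z\in Z$ there is $x_{j,z}\in X$ with $G(x_{j,z})=\{z\}$ and
$$F(x_{j,z})=\{a_j-\psi_j(z)e\}\cup\{p-\psi_i(z)e:\ i\ne j\}\cup\{q_0,q_1\}.\tag{9}$$

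*Proof.* Take $0<\eta<\min\{\tau,1/|J|\}$, and take $q_0,q_1$ from Lemma 4.2 i). For $s\in\mathbb R^J_+$ write $t=\sum_js_j$. Define
$$X=\{(s,z)\in\mathbb R_+^J\times Z:\ t\le1\},\qquad G(s,z)=\{z\},$$
$$F(s,z)=(1-t)A+\bigcup_{j\in J}\bigl\{(t-s_j)p+s_ja_j-\psi_j(z)e,\ \ (t-s_j)q_0+s_jq_1\bigr\}.$$
This is an affine problem with $V=A\times J\times\{1,2\}$ and Slater point $(0,-c)$. Taking for $s$ the $j$-th unit vector gives ii).

The point $x_0=(0,0)$ is feasible and $F(x_0)=A$. Let $(s,z)$ be feasible, so that $\psi_j(z)\le0$ for all $j$. We show that $F(s,z)\nprec_K A$.

If $t=0$, then $A\subseteq F(s,z)$ and Lemma 2.3 iv) applies. If $t>0$, choose $j$ with $\theta=s_j/t\ge1/|J|>\eta$. There are two cases.

- If $\theta\le1-\eta$, then $F(s,z)$ contains $(1-t)A+ty$ with $y=(1-\theta)q_0+\theta q_1$.
- If $\theta>1-\eta$, then $F(s,z)$ contains $(1-t)A+ty-\psi_j(z)e$ with $y=(1-\theta)p+\theta a_j$.

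We have $h(y)\ge0$, by Lemma 4.2 i) in the first case and by (8) in the second. Lemma 4.1 gives $F(s,z)\nprec_K A$. ∎

**Theorem 4.4.** Let $Y$ be a separable Banach space, and let $A\subseteq Y$ be compact with $A-K$ not convex. For every integer $n$ with $1\le n\le r$, there is an affine problem with single-valued $G$ and a solution $x_0$ such that $F(x_0)=A$ and $(D_n)$ does not attain $A$.

If $Y$ and $Z$ are finite dimensional, the problem can also be chosen so that $(D_1)$ has a positive gap: for some $\varepsilon>0$, no feasible pair $(x,\Lambda)$ satisfies $A-\varepsilon e\preccurlyeq_K L(x,\Lambda)$.

*Proof.* **Step 1.** Take $a,p,\varphi$ from Lemma 4.2 ii). Let $\psi_0=0$, let $\psi_1,\dots,\psi_n$ be distinct elements of $E_c$, and put $a_0=\dots=a_n=a$. Condition (8) holds for these indices and small $\tau$, because
$$h(a+\sigma(p-a))=\sigma\varphi(p-a)+o(\sigma)\qquad(\sigma\downarrow0).$$

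In the finite dimensional case we add further indices. Put $d=-h(p)>0$ and $\Sigma=\{k\in K:\|k\|=1\}$. For each $k\in\Sigma$ there is $T>0$ with $h(p+Tk)>0$. Otherwise $p+Tk\in A-K$ for all $T>0$, and dividing by $T\to\infty$ gives $k\in-K$.

By compactness of $\Sigma$ and continuity of $h$, there are finitely many such pairs $(k_i,T_i)$, indexed by integers $i>n$, such that every $k\in\Sigma$ satisfies
$$h(p+T_i(k_i-k))<-d/2\quad\text{for some }i>n.\tag{10}$$
For these indices put $a_i=p+T_ik_i$ and $\psi_i=0$. Since $h(a_i)>0$, condition (8) still holds for small $\tau$. We use the problem given by Lemma 4.3.

**Step 2.** Suppose that $(x_1,\mathcal M)$ is a feasible pair with $\mathcal M$ finite and $L(x_1,\mathcal M)\sim_K A$. By Lemma 3.3, each set $L(x,\mathcal M)$ contains a point where $h\ge0$.

Fix $j\in\{0,\dots,n\}$ and $z\in Z$, and consider $x_{j,\sigma z}$ for small $\sigma>0$. By (9), the points of $L(x_{j,\sigma z},\mathcal M)$ that come from $p,q_0,q_1$ lie in the open set $\{h<0\}$. Therefore
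$$\max_{\Lambda\in\mathcal M}h\bigl(a+\sigma(\Lambda z-\psi_j(z)e)\bigr)\ge0.$$
Dividing by $\sigma$ and letting $\sigma\downarrow0$ gives
$$\max_{\Lambda\in\mathcal M}\varphi(\Lambda z)\ge\psi_j(z)\qquad\text{for all }z\in Z.$$
By separation in the weak\* topology, $\psi_j$ is a convex combination of the functionals $\varphi\circ\Lambda\in C^+$, $\Lambda\in\mathcal M$.

**Step 3.** Nonzero elements of $C^+$ are positive at $c$. Taking $j=0$ thus shows that some $\varphi\circ\Lambda$ is zero.

For $1\le j\le n$, discard the zero terms of the combination and normalize the remaining functionals at $c$. This writes $\psi_j$ as a convex combination of points of $B_c$. Since $\psi_j$ is extreme, some $\varphi\circ\Lambda$ is a positive multiple of $\psi_j$.

We have found $n+1$ distinct functionals $\varphi\circ\Lambda$. Hence $|\mathcal M|\ge n+1$, and $(D_n)$ does not attain $A$.

**Step 4.** Let $Y$ and $Z$ be finite dimensional, and define
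$$\omega(\Lambda)=\inf_{x\in X}\max h(L(x,\Lambda)),\qquad\Lambda\in\mathcal L^+(Z,Y).$$
This function is upper semicontinuous, being an infimum of continuous functions. If $\omega(\Lambda)\ge0$, the argument of Steps 2 and 3 would apply to $\mathcal M=\{\Lambda\}$ and give $1\ge n+1$. So $\omega<0$ everywhere.

Put $R=2\max_{i>n}T_i/d$. Suppose that $\lambda=\|\Lambda c\|\ge R$. Let $k=\Lambda c/\lambda$, choose $i$ as in (10), and put $z=-(T_i/\lambda)c$. Then $\Lambda z=-T_ik$. By (9), the set $L(x_{i,z},\Lambda)$ consists of the points
$$p+T_i(k_i-k),\qquad p+\frac{T_i}{\lambda}\psi_j(c)e-T_ik\ \ (j\ne i),\qquad q_0-T_ik,\qquad q_1-T_ik.$$
Since $\psi_j(c)\in\{0,1\}$ and $T_i/\lambda\le d/2$, we get
$$\omega(\Lambda)\le\max\{-d/2,\ h(q_0),\ h(q_1)\}<0.$$

The closed set $\{\Lambda\in\mathcal L^+(Z,Y):\|\Lambda c\|\le R\}$ is compact. If it were unbounded, normalization would give a nonzero $\Lambda\in\mathcal L^+(Z,Y)$ with $\Lambda c=0$. But $c\pm z\in C$ for all small $z$, so pointedness of $K$ forces $\Lambda=0$. The supremum of $\omega$ on this compact set is attained, and is therefore negative.

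It follows that $\sup\omega<-\varepsilon$ for some $\varepsilon>0$. For each $\Lambda$ there is then an $x$ with $L(x,\Lambda)\prec_K A-\varepsilon e$. Lemma 3.3, applied to $A-\varepsilon e$, completes the proof. ∎

We now turn to constraints without nadir points.

**Theorem 4.5.** Let $Y$ be a separable Banach space, and let $A\subseteq Y$ be nonempty and compact. For every integer $n$ with $2\le n\le r$, there is an affine problem with a solution $x_0$ such that $F(x_0)=A$ and $(D_{n-1})$ does not attain $A$.

*Proof.* **Step 1.** Choose $n$ distinct points of $E_c$ and pairwise disjoint weak\* neighborhoods $W_1,\dots,W_n$ of them. By Theorem 2.4 iii), there are $\zeta_j\in Z$ such that all maximizers of $\psi\mapsto\psi(\zeta_j)$ on $B_c$ lie in $W_j$. Put
$$z_j=\zeta_j-\Bigl(\max_{\psi\in B_c}\psi(\zeta_j)\Bigr)c.$$
Then $z_j\in-C$, and the sets $H_j=\{\psi\in B_c:\psi(z_j)=0\}$ are nonempty and pairwise disjoint.

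**Step 2.** By Theorem 2.4 ii) and a translation along $e$, there is a point $a$ with $h(a)=0$ at which $h$ has a Gâteaux derivative $\varphi$. On $X=[0,1]\times\mathbb R^n$ define
$$F(t,w)=(1-t)A+ta-\Bigl(\sum_jw_j\Bigr)e,\qquad G(t,w)=\{z_j+w_jc:\ 1\le j\le n\}.$$
A point is feasible if and only if all $w_j\le0$, and it is a Slater point if all $w_j<0$. By Lemma 4.1, $x_0=(0,0)$ solves this affine problem, and $F(x_0)=A$.

**Step 3.** Suppose that $A$ is attained by a feasible pair with a finite family $\mathcal M$. By Lemma 3.3, each $L(x,\mathcal M)$ contains a point where $h\ge0$.

Fix $j$, and take $t=1$, $w_j=\sigma>0$ and $w_i=0$ for $i\ne j$. At the points $a-\sigma e+\Lambda z_i$ with $i\ne j$ we have $h\le-\sigma$. Since $\mathcal M$ is finite, there is therefore $\Lambda_j\in\mathcal M$ such that
$$h\bigl(a+\Lambda_jz_j+\sigma(\Lambda_jc-e)\bigr)\ge0\tag{11}$$
along a sequence $\sigma\downarrow0$.

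In the limit, $h(a+\Lambda_jz_j)\ge0$. As $\Lambda_jz_j\in-K$, monotonicity gives $h(a+\theta\Lambda_jz_j)=0$ for all $\theta\in[0,1]$. Hence $\varphi(\Lambda_jz_j)=0$. Monotonicity also allows us to delete the term $\Lambda_jz_j$ from (11). Dividing the resulting inequality by $\sigma$ and passing to the limit gives $\varphi(\Lambda_jc)\ge1$.

Thus $(\varphi\circ\Lambda_j)/\varphi(\Lambda_jc)\in H_j$. The sets $H_j$ are disjoint, so $\Lambda_1,\dots,\Lambda_n$ are distinct. ∎

Let $\nu(A)$ be the least $N\le\infty$ such that $(D_N)$ attains $A$ for every problem that satisfies Assumption 3.1 and has a solution $x_0$ with $F(x_0)=A$. Here the cones $K$ and $C$ are fixed, while $X,F,G$ vary. Define $\nu_{\rm nad}(A)$ in the same way, using only problems in which every $G(x)$ has a nadir point.

**Corollary 4.6.** Let $Y$ be a separable Banach space, and let $A\subseteq Y$ be nonempty and compact.

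i) If $A-K$ is convex, then $\nu_{\rm nad}(A)=1$ and $\nu(A)=r$.

ii) If $A-K$ is not convex, then $\nu_{\rm nad}(A)=\nu(A)=r+1$.

*Proof.* Theorem 3.5 gives the upper bounds. Theorems 4.4 and 4.5 give the lower bounds. When $r=\infty$, they exclude every finite $N$. ∎

These lower bounds concern (S1). The following example shows that (S2), which is the statement of [5, Theorem 3.12], can also fail for $N=1$.

**Example 4.7.** Let $X=Z=\mathbb R^2$, $C=\mathbb R^2_+$, $Y=\mathbb R$, $K=\mathbb R_+$ and
$$F(x)=\{-\min(x_1,1)-\min(x_2,1)\},\qquad G(x)=\{(x_1,-1),(-1,x_2)\}.$$
Assumption 3.1 holds, and the origin solves (P) with image $\{0\}$. For $\Lambda=(\lambda_1,\lambda_2)\in\mathbb R^2_+$,
$$\max L(x,\Lambda)=-\min(x_1,1)-\min(x_2,1)+\max(\lambda_1x_1-\lambda_2,\ \lambda_2x_2-\lambda_1).$$
This is at most $-1$ at $x=(0,1)$ if $\lambda_1\ge\lambda_2$, and at $x=(1,0)$ otherwise. For $\Lambda_1=(1,0)$ its minimum equals $-1$. Hence $\Lambda_1$ solves $(D_1)$, and every feasible pair $(x,\Lambda_1)$ satisfies $L(x,\Lambda_1)\prec_K\{0\}$.

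## 5 Primal worst and dual best without a single worst scenario

Consider the uncertain vector problem
$$\mathrm{WMin}_K\ f(x,v)\quad\text{subject to}\quad g(x,u)\le_C0,\tag{U-P}$$
with $x\in X$ and parameters $(v,u)\in V\times U$. Its robust counterpart (RC-P) is problem (P) with
$$F(x)=\{f(x,v):v\in V\},\qquad G(x)=\{g(x,u):u\in U\}.$$
The corresponding Lagrangian collects the values of the scenario Lagrangians:
$$L(x,\mathcal M)=\{f(x,v)+\Lambda g(x,u):\ (\Lambda,v,u)\in\mathcal M\times V\times U\}.$$
We write $(\text{OC-D}_N)$ for $(D_N)$ with this Lagrangian. For $N=1$ it is the optimistic counterpart of the uncertain dual defined in [5]. For $N>1$, the choice of a multiplier in $\mathcal M$ is treated in the same optimistic way as the choice of a scenario. As in [5], the scenarios are collected before the minimization in $x$; see [5, Remark 4.3] for the comparison with [1].

**Theorem 5.1.** Let $F$ and $G$ satisfy Assumption 3.1, and let $x_0$ solve (RC-P). Then $(\text{OC-D}_{r+1})$ has a solution $\mathcal M_0$ such that $(x_0,\mathcal M_0)$ is feasible and
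$$F(x_0)\sim_K L(x_0,\mathcal M_0).$$
Moreover, every solution $\mathcal M_1$ belongs to a feasible pair $(x_1,\mathcal M_1)$ for which $F(x_0)$ and $L(x_1,\mathcal M_1)$ are equivalent or not comparable.

If $F(x_0)-K$ is convex, the same holds for $(\text{OC-D}_r)$. If in addition every $G(x)$ has a nadir point, it holds for $(\text{OC-D}_1)$.

*Proof.* Apply Theorem 3.5 to (RC-P). ∎

The problems in Theorems 4.4 and 4.5 are robust counterparts of uncertain affine problems. So the numbers in Theorem 5.1 are optimal in the sense of Corollary 4.6.

The hypotheses can be checked on the data, as follows.

**Corollary 5.2.** Let $X$ be convex, and let $V$ and $U$ be nonempty and compact. Suppose that $f$ and $g$ are continuous in the parameters, that each $f(\cdot,v)$ is $K$-convex and each $g(\cdot,u)$ is $C$-convex, and that some $\hat x$ satisfies $g(\hat x,u)\in-\operatorname{int}C$ for all $u\in U$.

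i) The conclusions of Theorem 5.1 hold for $(\text{OC-D}_{r+1})$ at every solution of (RC-P).

ii) Suppose also that $V$ is convex and each $f(x,\cdot)$ is $K$-concave, and that $C=\mathbb R^m_+$, $U=U_1\times\dots\times U_m$ and $g(x,u)=(g_i(x,u_i))_{i=1}^m$. Then they hold for $(\text{OC-D}_1)$.

*Proof.* The image sets are compact. Taking unions of the convexity inequalities over the parameters gives Assumption 3.1 i). This proves i).

In case ii), concavity gives
$$\alpha f(x,v)+(1-\alpha)f(x,v')\le_K f(x,\alpha v+(1-\alpha)v'),$$
so $F(x)-K$ is convex. Maximizing each $g_i(x,\cdot)$ separately gives a nadir point of $G(x)$. ∎

**Remark 5.3.** In part ii), all the criteria may depend on the same parameter $v$. The applications in [5, Section 6] require independent parameters for different criteria.

When $C=\mathbb R^m_+$, the product structure of $U$ can always be arranged by giving each inequality its own copy of the parameter (see [2]). This changes the Lagrangian, but it leaves the feasible points and the solutions of (RC-P) unchanged.

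## 6 Application to robust portfolio selection

Remark 5.3 of [5] names mean–variance portfolio selection, as studied in [9], as a model in which nadir points are usually not attained. Let
$$X=\Bigl\{x\in\mathbb R^n:\sum_ix_i=1\Bigr\},\qquad g(x)=-x,\qquad C=\mathbb R^n_+,\qquad K=\mathbb R^2_+.$$
Let $V$ be a nonempty compact set of pairs $v=(b,Q)$, where $b$ is a vector of expected returns and $Q$ is a positive semidefinite covariance matrix. Put
$$f(x,v)=(-b^\top x,\ x^\top Qx).$$

Nadir points can be absent at every feasible portfolio. For example, let $V=\{(\theta\bar b,\theta\bar Q):1\le\theta\le2\}$, where $\bar b$ has positive entries and $\bar Q$ is positive definite. For every feasible $x$, the set $F(x)$ is a nondegenerate segment of negative slope.

The map $f$ is convex in $x$ and linear in $v$, and the equally weighted portfolio is a Slater point. If $V$ is convex, Corollary 5.2 ii) therefore applies with the original dual of [5].

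Taking $e=(1,1)$ in Step 5 of Theorem 3.5 gives an explicit form of the result for convex $V$. A feasible portfolio $x_0$ solves (RC-P) if and only if there is $\lambda\in\mathbb R^n_+$ such that $\lambda^\top x_0=0$ and
$$F(x)-(\lambda^\top x)(1,1)\nprec_{\mathbb R^2_+}F(x_0)\qquad\text{for all }x\in X.$$
The sufficiency of this condition follows from (2).

If $V$ is not convex, for instance if it is a finite list of market regimes, Corollary 5.2 i) gives strong duality with at most $n+1$ multipliers.

## 7 Conclusions

For cone-convex problems with regular image sets and a Slater point, the equality of primal worst and dual best does not require a single worst scenario. If the constraint has nadir points, the dual of [5] remains exact whenever $F(x_0)-K$ is convex. In general, a bounded family of at most $r+1$ multipliers suffices. For a separable Banach objective space, Corollary 4.6 gives the exact worst-case number of multipliers for every compact optimal set.

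Two questions are not settled here. Our lower bounds use differentiability of Lipschitz functions, so they do not cover arbitrary normed objective spaces. We also do not decide whether the noncomparability statement (S2) alone holds for $N=1$ when the constraint has nadir points and $F(x_0)-K$ is not convex.
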